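# Taking Turns Is Unstable: Tight Round Complexity of Block Assignment in Federated Block Coordinate Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Block Coordinate Gradient Descent (FedBCGD), every client trains the whole model and uploads one of $N$ parameter blocks. We ask whether the clients can take turns, so that each uploads every block once per $N$ rounds. We prove that every such schedule, deterministic or randomized, diverges at the standard stepsize on an ill-conditioned quadratic problem whose clients share a minimizer. Independent random assignments converge on the same problem. We also determine the largest safe stepsize up to absolute constants. With one local step and a large condition number $\kappa$, the best-tuned method needs order $N\kappa^{3/2}$ rounds under a periodic schedule and $\sqrt N\kappa^{3/2}$ under random reshuffling. The best possible way of taking turns needs order $\kappa^{3/2}/K$, where $K$ is the number of clients per block. Independent assignments need only order $\kappa$. The instability persists under any fixed server momentum.

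## 1 Introduction

Uploading models is a main cost of Federated Learning (FL). Liu et al. [1] reduce it with FedBCGD. The model is cut into $N$ blocks and a small shared block, and the clients are split into $N$ groups. Every client trains all parameters but uploads only its group's block and the shared block. The server stitches the uploads into a new model.

The algorithm in [1] leaves open how the groups change between rounds, and its analysis averages over a fresh random choice in each round. A natural implementation would rotate or reshuffle the blocks instead, so that no client's update to a block is ignored for long. We call a schedule *fair* if every client uploads every block exactly once in each epoch of $N$ rounds. Experience with sampling without replacement [7, 8] suggests that this should do no harm. This paper asks: **what does fairness cost FedBCGD?**

It costs a factor of order $\sqrt\kappa$, however the fair schedule is randomized (Table 1).

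**Table 1.** Worst-case results on quadratics with a common minimizer, for large $\chi$. Here $L$ is the effective stepsize and $\chi$ is the effective condition number. With one local step, $\chi=\kappa$. Rounds are for the best server stepsize and omit $\log(1/\epsilon)$.

| Schedule | Largest safe $L$ | Rounds |
|---|---|---|
| Independent assignments (cf. [1, 2]) | $\Theta(1)$ | $\Theta(\chi)$ |
| Periodic (this paper) | $\Theta(1/(N\sqrt\chi))$ | $\Theta(N\chi^{3/2})$ |
| Shuffled (this paper) | $\Theta(1/\sqrt{N\chi})$ | $\Theta(\sqrt N\chi^{3/2})$ |
| Best fair schedule (this paper) | $\Theta(K/\sqrt\chi)$ | $\Theta(\chi^{3/2}/K)$ |

The cause is that a matrix stitched from rows of symmetric matrices need not be symmetric. Along a flat direction of curvature $m=L/\chi$, the clients' updates can differ by about $\sqrt{mL}$. Stitching writes this difference into a stiff direction. A later round reads it back into the flat direction with the much larger gain $L$. Independent rounds make the product average to zero, but fairness forces the rounds to be negatively correlated. The resulting drift $L\sqrt{mL}$ overcomes the restoring force $m$ once $L\gtrsim\chi^{-1/2}$.

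**Our contributions** are as follows.

**• Divergence of Every Fair Schedule:** We construct one quadratic problem on which all fair schedules diverge geometrically, for every outcome of their randomness.

**• Tight Complexity:** We prove matching upper and lower bounds for three kinds of fair schedules. The bound for periodic schedules is tight for general smooth strongly convex functions with a common minimizer.

**• Server Momentum:** We show that the momentum step of [1] does not remove the instability.

## 2 Related Work

**• Block Uploads:** Mishchenko et al. [2] let workers upload independently sampled gradient blocks. With a common minimizer, they retain the rate of gradient descent. Our Theorem 1 is essentially their observation with local steps added. Permutation compressors [3] and TAMUNA [4] also draw new masks in every round. Rolling masks [5] and static masks [6] appear in methods that remove or freeze the remaining parameters. We know of no analysis of fair schedules when clients train everything and upload one block.

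**• Sampling Without Replacement:** Reshuffling data [7] or cycling through clients [8] can improve convergence. The conjecture of Recht and Ré [9], which would make reshuffling never worse than independent sampling, is false [10, 11]. However, if strongly convex components share a minimizer, each gradient step of size $1/\beta$ contracts the error by $1-1/\kappa$. No order of data or clients can then cause divergence or a rate worse than this. We expand an epoch to second order, a standard device for reshuffled SGD; see, e.g., [15].

**• Update Order in Block Methods:** Cyclic coordinate descent can be slower than its randomized version by a factor quadratic in the number of coordinates [12]. Its dependence on the condition number is unchanged. Cyclic multi-block ADMM can diverge [13], and random permutations restore convergence in expectation on linear systems [14]. In our setting the exponent of the condition number changes, and no random permutation repairs it.

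## 3 FedBCGD with a Block Assignment Schedule

### 3.1 The Algorithm

There are $M=NK$ clients, with $N\ge2$, and all participate. Each loss $f_i$ is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu$. All losses are minimized at the same point, which we take to be $0$. Let $P_1,\dots,P_N$ project onto the blocks and $P_0$ onto the shared block.

**Algorithm 1 (round $r$).**

1. The server splits the clients into groups $G_{r,1},\dots,G_{r,N}$ of size $K$ and broadcasts $x^r$.
2. Client $i$ takes $T$ gradient steps of size $\eta\le1/\beta$ on all parameters and reaches $\Psi_i(x^r)$. If $i\in G_{r,j}$, it uploads block $j$ and the shared block.
3. With $g_i(x)=\gamma(x-\Psi_i(x))$, the server sets $x^{r+1}=x^r-S_r(g(x^r))$.

Here $\gamma>0$ is the server stepsize, and $S_r$ stitches a family of vectors $\xi=(\xi_i)_{i\le M}$:

$$S_r(\xi)=\frac1M\sum_iP_0\xi_i+\sum_{j=1}^N\frac1K\sum_{i\in G_{r,j}}P_j\xi_i .$$

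Plain averaging is $\gamma=1$, and the server step of [1] with momentum $\lambda=0$ is $\gamma=2$. Define

$$m=\gamma\big(1-(1-\eta\mu)^T\big),\qquad L=\gamma\big(1-(1-\eta\beta)^T\big),\qquad \chi=L/m .$$

Then $\chi=\kappa$ for $T=1$, and $\chi=\Theta(\kappa/T)$ for $\eta=1/\beta$ and $T\le\kappa$.

### 3.2 Fair Schedules

Epoch $n$ consists of rounds $nN,\dots,nN+N-1$. A *table* is a list of $N$ assignments, called its rows, in which each client gets each block once. We consider three fair schedules built from an arbitrary table, each with its own constant $\Gamma$.

- **Periodic** ($\Gamma=N$): the rows are used in the same order in every epoch. Cyclic rotation is an example.
- **Shuffled** ($\Gamma=\sqrt N$): each epoch uses the rows in a fresh uniformly random order.
- **Redrawn** ($\Gamma=1/K$): each epoch relabels the clients uniformly at random and then shuffles the rows.

## 4 Theoretical Guarantees

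All proofs are in the Appendix. Below, $C$ is a sufficiently large absolute constant.

### 4.1 Results for Independent Assignments

**Theorem 1 (Baseline).** *Suppose that, given the past, each client's block is uniformly distributed. If $L\le1/4$, then $\mathbb E\|x^r\|^2\le(1-m/2)^r\|x^0\|^2$. If $\gamma=1$, then $\mathbb E\|x^r\|^2\le(1-m)^{2r}\|x^0\|^2$ for all $\eta\le1/\beta$ and all $T$.*

So $O(\chi\log(1/\epsilon))$ rounds suffice. Identical clients already require this order when $\chi$ is large.

### 4.2 Results for Fair Schedules

**Theorem 2 (Divergence).** *Let every non-shared block have at least $M+1$ coordinates. Consider one of the following classes:*

1. *the periodic schedule of a given table, with $\Gamma=N$;*
2. *all schedules that use the rows of a given table in some order in each epoch, with $\Gamma=\sqrt N$;*
3. *all fair schedules, with $\Gamma=1/K$.*

*If $\chi\ge CN^6/\Gamma^5$ and $L\ge C/(\Gamma\sqrt\chi)$, there are quadratic losses and a point $x^0\ne0$ such that every schedule in the class satisfies*

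$$\|x^{nN}\|\ge(1+Nm)^n\|x^0\|\qquad\text{for all }n .$$

The standard choice $\eta=1/\beta$, $\gamma=1$ has $L=1$, so it diverges for large $\chi$. The theorem holds for every sequence of assignments in the class. It therefore covers randomized schedules and schedules that adapt to the iterates.

**Theorem 3 (Convergence).** *Let $L\le1/(64\Gamma\sqrt\chi)$. Then*

$$\mathbb E\|x^{nN}\|^2\le(1-Nm/2)^n\|x^0\|^2$$

*in each of the following cases:*

1. *any fair schedule and general losses, with $\Gamma=N$;*
2. *a shuffled or redrawn schedule and quadratic losses, with the corresponding $\Gamma$, provided $\chi\ge(N/\Gamma)^4$.*

**Corollary 1 (Round complexity).** *Fix $\eta$ and $T$, and let $\chi\ge CN^6/\Gamma^5$ and $\epsilon\le1/2$. Take a periodic, shuffled or redrawn schedule with the best $\gamma$. In the worst case over quadratic problems, reaching $\mathbb E\|x\|^2\le\epsilon\|x^0\|^2$ at the end of an epoch takes*

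$$\Theta\big(\Gamma\chi^{3/2}\log(1/\epsilon)\big)\ \text{rounds}.$$

*The lower bound with $\Gamma=1/K$ holds for every fair schedule.*

Thus the redrawn schedule is optimal among fair schedules, and it still loses a factor $\sqrt\chi/K$ to independent assignments. These thresholds also govern stability for quadratics with different minimizers. In that case, the difference of two runs with the same schedule obeys the same linear recursion.

### 4.3 Results with Server Momentum

The server step of [1], with momentum $\lambda\in[0,1)$ and $v^0=0$, is

$$\Delta^r=-S_r(g(x^r)),\qquad v^{r+1}=\lambda v^r+\Delta^r,\qquad x^{r+1}=x^r+\Delta^r+v^{r+1}. \tag{1}$$

The next theorem also allows epochs of any fixed length $n_0$.

**Theorem 4 (Momentum).** *Let the blocks be as in Theorem 2. There is $C'=C'(M,\lambda,n_0)$ with the following property. If $m\le1/C'$ and $L\ge C'/\sqrt\chi$, there are quadratic losses and a starting point for which (1) diverges geometrically. This holds for every schedule in which each client uploads all blocks equally often in each epoch of $n_0$ rounds.*

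## 5 An Explicit Example

Our proof gives a very large constant $C$, but the effect appears at ordinary condition numbers. Take two clients $\sigma=\pm1$ and two blocks $(p_1,q_1)$ and $(p_2,q_2)$. Put $p_\pm=(p_1\pm p_2)/\sqrt2$ and $q_\pm=(q_1\pm q_2)/\sqrt2$, and let

$$f_\sigma(x)=\frac\mu2\|x\|^2+\frac{1-\mu}2\Big[\frac{(p_-+\sigma q_-)^2}2+\frac{(7q_+-\sigma p_+)^2}{50}\Big].$$

Both Hessians have eigenvalues $\mu$ and $1$. Take $\mu=10^{-3}$ and $\eta=\gamma=T=1$.

The plane $p_-=q_+=0$ is invariant. A round in which client $\sigma$ uploads block 1 acts on $(p_+,q_-)$ by the matrix $R_\sigma$, and a fair epoch acts by $R_{-\sigma}R_\sigma$:

$$R_\sigma=(1-\mu)\begin{pmatrix}0.98&-0.5\sigma\\0.14\sigma&0.5\end{pmatrix},\qquad R_{-\sigma}R_\sigma=(1-\mu)^2\begin{pmatrix}1.0304&-0.24\sigma\\-0.0672\sigma&0.32\end{pmatrix}.$$

For either sign, an epoch preserves the cone $|q_-|\le0.1p_+$. On this cone it multiplies $p_+$ by at least $1.0064(1-\mu)^2>1.004$. Hence every fair schedule diverges. If a fresh coin toss chooses $\sigma$ in each round, Theorem 1 gives $\mathbb E\|x^r\|^2\le0.999^{2r}\|x^0\|^2$.

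## 6 Conclusion

Making the clients of FedBCGD take turns raises the worst-case exponent of the condition number from $1$ to $3/2$. A simple remedy is to keep the groups fixed and rotate the blocks by a fresh uniform offset in each round, which satisfies Theorem 1.

Our bounds concern this algorithm with exact gradients and full participation. A server that waits a whole epoch before moving recovers ordinary federated averaging and needs $O(N\chi\log(1/\epsilon))$ rounds. We leave open the thresholds for moderate $\chi$, for momentum tuned to $\chi$, and for the control variates of FedBCGD+.

## References

[1] J. Liu, F. Shang, Y. Liu, H. Liu, Y. Li, Y. Gong. FedBCGD: Communication-efficient accelerated block coordinate gradient descent for federated learning. ACM MM, 2024. arXiv:2603.05116.

[2] K. Mishchenko, F. Hanzely, P. Richtárik. 99% of distributed optimization is a waste of time: The issue and how to fix it. arXiv:1901.09437.

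[3] R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.

[4] L. Condat, I. Agarský, G. Malinovsky, P. Richtárik. TAMUNA: Doubly accelerated distributed optimization under partial participation. arXiv:2302.09832.

[5] S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. NeurIPS, 2022.

[6] A. Dabaja, R. El-Azouzi. FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training. arXiv:2605.02337.

[7] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[8] Y. J. Cho et al. On the convergence of federated averaging with cyclic client participation. ICML, 2023.

[9] B. Recht, C. Ré. Toward a noncommutative arithmetic-geometric mean inequality. COLT, 2012.

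[10] Z. Lai, L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. ICML, 2020.

[11] C. De Sa. Random reshuffling is not always better. NeurIPS, 2020.

[12] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program., 2021.

[13] C. Chen, B. He, Y. Ye, X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program., 2016.

[14] R. Sun, Z.-Q. Luo, Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res., 2020.

[15] S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

## Appendix A: Basic Assumptions and Notations

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $\beta$-smooth.

**Assumption 2.** $\nabla f_i(0)=0$ for every $i$.

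We write $\operatorname{avg}$ for the mean over all clients. For a family $\xi$, let $\bar\xi=\operatorname{avg}\xi_i$ and $|\xi|=(\operatorname{avg}\|\xi_i\|^2)^{1/2}$. Put

$$a(x)=|g(x)|,\qquad h(x)=\operatorname{avg}\langle g_i(x),x\rangle .$$

For $f_i(x)=\frac12x^\top A_ix$, we have $g_i(x)=D_ix$ with $D_i=\gamma(I-(I-\eta A_i)^T)$. The map $t\mapsto\gamma(1-(1-\eta t)^T)$ is a bijection from $[\mu,\beta]$ onto $[m,L]$. Hence the possible $D_i$ are exactly the symmetric matrices with spectrum in $[m,L]$.

Let $D=\operatorname{avg}D_i$. A round is then $x^{r+1}=(I-B_r)x^r$, where

$$B_r=D+Z_r,\qquad Z_r=\sum_{j=1}^NP_j\,\frac1K\sum_{i\in G_{r,j}}(D_i-D).$$

For quadratics, $a^2\le Lh$ and $m\|x\|^2\le h$. Unless stated otherwise, sums over $r$ and $t$ range over one epoch.

## Appendix B: Main Lemmas

**Lemma 1 (Local training).** *Each $g_i$ is $4L$-Lipschitz. Moreover, $a^2\le4Lh$ and $m\|x\|^2\le2h$.*

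*Proof.* Let $\tau=\min\{1,\eta\beta T\}$, so that $L\ge\gamma\tau/2$. Each gradient step is $(1-\eta\mu)$-Lipschitz and fixes $0$. Therefore $U(x)=x-\Psi_i(x)$ has Lipschitz constant at most $\min\{2,\eta\beta T\}\le2\tau$. This proves the first claim.

Next,

$$2\langle U(x),x\rangle=\|x\|^2-\|\Psi_i(x)\|^2+\|U(x)\|^2 .$$

Since $\|\Psi_i(x)\|\le(1-\eta\mu)^T\|x\|$, this gives the last claim.

By cocoercivity, a gradient step from $y$ decreases the squared norm by at least $(\eta/\beta)\|\nabla f_i(y)\|^2$. Summing over the $T$ steps and using Cauchy–Schwarz gives $\|x\|^2-\|\Psi_i(x)\|^2\ge\|U(x)\|^2/(\eta\beta T)$. Hence $\|U(x)\|^2\le2\tau\langle U(x),x\rangle$, which gives $a^2\le4Lh$. ∎

**Lemma 2 (Stitching).** *Fix a family $\xi$. Over a fair epoch,*

$$\sum_rS_r(\xi)=N\bar\xi,\qquad\sum_r\|S_r(\xi)\|^2\le N|\xi|^2,\qquad\sum_r\|S_r(\xi)\|\le N|\xi| .$$

*If each client's block in round $r$ is uniform, then $\mathbb ES_r(\xi)=\bar\xi$ and $\mathbb E\|S_r(\xi)\|^2\le|\xi|^2$.*

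*Proof.* By orthogonality of the blocks and Jensen's inequality,

$$\|S_r(\xi)\|^2\le\operatorname{avg}\|P_0\xi_i\|^2+\frac1K\sum_j\sum_{i\in G_{r,j}}\|P_j\xi_i\|^2 .$$

Each pair $(i,j)$ occurs once in a fair epoch, or with probability $1/N$ in the random case. Since $1/K=N/M$, this gives the means and second moments. Cauchy–Schwarz gives the bound on the sum of norms. ∎

**Lemma 3 (Epoch expansion).** *Let $0\preceq D_i\preceq\ell I$ with $N\ell\le1/2$. Let $\Phi=(I-B_{N-1})\cdots(I-B_0)$ be the map of a fair epoch, and let $Q=\sum_{r>t}B_rB_t$. Then*

$$\|(\Phi-I)x\|\le2Na(x),\qquad\|(\Phi-I+ND)x\|\le2N^2\ell\,a(x),$$

$$\|(\Phi-I+ND-Q)x\|\le2N^3\ell^2a(x).$$

*Proof.* Lemma 2 gives $\sum_rB_r=ND$ and $\sum_r\|B_ry\|\le Na(y)\le N\ell\|y\|$ for every $y$. Summing over the last index first, we get

$$\sum_{r_k>\dots>r_1}\|B_{r_k}\cdots B_{r_1}x\|\le(N\ell)^{k-1}Na(x).$$

Expand $\Phi$ and sum the geometric tails. ∎

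**Lemma 4 (Hard instances).** *Let $\ell\ge4m$ and $\delta=\sqrt{m\ell/8}$. For each class in Theorem 2, there are a unit vector $e$ and symmetric matrices $mI\preceq D_i\preceq\ell I$ such that*

$$D=2m\,ee^\top+\frac\ell2(I-ee^\top),\qquad B_re=2me+\delta u_r,\qquad B_r^\top e=2me+\frac\ell8w_r .$$

*The vectors $u_r,w_r$ are orthogonal to $e$, and in every epoch of every schedule in the class,*

$$\sum_{r>t}\langle w_r,u_t\rangle\ge\frac{N\Gamma}8 . \tag{2}$$

*For class 3, every assignment satisfies $w_r=-u_r$ and $1/(2K)\le\|u_r\|^2\le1$.*

*Proof.* In block $j$, choose one coordinate vector $e_j$ and $M$ further coordinates, which we call its memory. Write $[y]_j$ for $y\in\mathbb R^M$ placed in that memory. Let $e=N^{-1/2}\sum_je_j$.

We will choose memory vectors $b_i$ and linear maps $F_i$ from $\operatorname{span}\{e_j\}$ into the memory, extended by zero on the orthogonal complement. They will satisfy

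$$\|b_i\|\le1,\qquad\|F_i\|\le1,\qquad F_ie=0,\qquad\sum_ib_i=0,\qquad\sum_iF_i=0 . \tag{3}$$

With $D$ as in the statement, define

$$D_i=D+\delta(eb_i^\top+b_ie^\top)+\frac\ell8(F_i+F_i^\top).$$

The matrix $F_i+F_i^\top$ annihilates $e$ and has norm at most $1$. For $x=\alpha e+x_\perp$ with $x_\perp\perp e$, we have $2\delta|\alpha|\|x_\perp\|\le m\alpha^2+\frac\ell8\|x_\perp\|^2$. Thus

$$m\alpha^2+\tfrac\ell4\|x_\perp\|^2\le x^\top D_ix\le3m\alpha^2+\tfrac{3\ell}4\|x_\perp\|^2 ,$$

which proves the spectral bounds.

Also,

$$(D_i-D)e=\delta b_i,\qquad(D_i-D)P_je=\frac\delta Nb_i+\frac{\ell}{8\sqrt N}F_ie_j .$$

Using $\sum_ib_i=0$, we obtain the formulas for $B_re$ and $B_r^\top e$, with

$$u_r=\frac1K\sum_j\sum_{i\in G_{r,j}}P_jb_i,\qquad w_r=\frac1{K\sqrt N}\sum_j\sum_{i\in G_{r,j}}F_ie_j .$$

*Class 3.* Let $y_1,\dots,y_M$ be unit vectors with pairwise inner products $-1/(M-1)$, so that they sum to zero. Put

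$$b_i=\frac1{\sqrt N}\sum_j[y_i]_j,\qquad F_ie_j=-[y_i]_j+\frac1N\sum_l[y_i]_l .$$

These satisfy (3). Let $Y_{r,j}$ be the mean of $y_i$ over $G_{r,j}$. Since $\sum_jY_{r,j}=0$,

$$u_r=-w_r=\frac1{\sqrt N}\sum_j[Y_{r,j}]_j,\qquad\|u_r\|^2=\frac{M-K}{K(M-1)}\in\Big[\frac1{2K},1\Big].$$

Fairness gives $\sum_ru_r=0$. Therefore $\sum_{r>t}\langle w_r,u_t\rangle=\frac12\sum_r\|u_r\|^2\ge N/(4K)$.

*Classes 1 and 2.* Let $k(i,j)\in\{0,\dots,N-1\}$ be the row in which client $i$ uploads block $j$. Take two lists of vectors $y_k$ and $y_k'$, each summing to zero. Require that $\|y_k\|\le1$ and that the matrix with columns $y_k'$ has norm at most $1$. Put

$$b_i=\frac1{\sqrt N}\sum_j[y_{k(i,j)}]_j,\qquad F_ie_j=\frac1{\sqrt N}\sum_l[y'_{k(i,j)}]_l .$$

For fixed $i$, the map $k(i,\cdot)$ is a bijection. For fixed $j$, each row occurs for $K$ clients. Hence (3) holds. If round $r$ uses row $k_r$, then

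$$\langle w_r,u_t\rangle=\sqrt N\,\langle y'_{k_r},y_{k_t}\rangle .$$

For class 2, let $y_k\in\mathbb R^N$ be the $k$-th coordinate vector minus $\mathbf1/N$, and let $y_k'=-y_k$. Then $\langle y'_k,y_l\rangle=1/N$ for $k\ne l$. The sum in (2) equals $\sqrt N(N-1)/2\ge N^{3/2}/4$.

For class 1, number the rows so that $k_r=r$. Identify $\mathbb R^2$ with $\mathbb C$ and let $\omega=\exp(2\pi\mathrm i/N)$. Take $y_k=\omega^k$ and $y_k'=\zeta\omega^k/\sqrt N$ with $|\zeta|=1$. The sum in (2) equals

$$\operatorname{Re}\Big(\zeta\sum_{k=1}^{N-1}(N-k)\omega^k\Big)=\operatorname{Re}\frac{\zeta N\omega}{1-\omega}.$$

A suitable $\zeta$ makes this $N/|1-\omega|\ge N^2/(2\pi)\ge N^2/8$. ∎

## Appendix C: Proof of Theorem 1

Condition on the past and write $x=x^r$. Lemma 2 gives

$$\mathbb E\|x^{r+1}\|^2\le\|x\|^2-2h+a^2=\operatorname{avg}\|x-g_i(x)\|^2 .$$

If $L\le1/4$, Lemma 1 bounds this by $\|x\|^2-h\le(1-m/2)\|x\|^2$. If $\gamma=1$, it equals $\operatorname{avg}\|\Psi_i(x)\|^2\le(1-m)^2\|x\|^2$. ∎

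## Appendix D: Proof of Theorem 2

If $L>3$, take $D_i=LI$ for all $i$. An epoch multiplies the norm by $(L-1)^N\ge1+NL/3\ge1+Nm$.

Now let $L\le3$, so that $m\le3/\chi$. Apply Lemma 4 with

$$\ell=(2^{19}m/\Gamma^2)^{1/3},\qquad\text{so that}\qquad\delta\ell=256\,m/\Gamma .$$

For large $C$, the hypothesis on $L$ gives $\ell\le L$, and the hypothesis on $\chi$ gives $\ell\le2^{-15}\Gamma/N^2$. Since $\Gamma\le N$, it follows that $N\ell\le1/8$ and $\ell/m=2^{19}/(\Gamma\ell)^2\ge4$. So the instance is admissible.

By (2), in every epoch,

$$\langle e,Qe\rangle=\sum_{r>t}\Big(4m^2+\frac{\delta\ell}8\langle w_r,u_t\rangle\Big)\ge\frac{N\Gamma\delta\ell}{64}=4Nm .$$

Also, $a(e)\le\sqrt{2m\ell}=4\delta$, and $a(y)\le\ell\|y\|$ for all $y$.

We show that an epoch preserves the cone

$$\{\alpha e+x_\perp:\ x_\perp\perp e,\ \|x_\perp\|\le32N\delta\alpha\}.$$

Let $x$ lie in this cone, and write $\Phi x=\alpha'e+x_\perp'$. Lemma 3 gives

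$$\|x'_\perp\|\le\Big(1-\frac{N\ell}2+2N^2\ell^2\Big)\|x_\perp\|+8N^2\ell\delta\alpha\le32N\delta\alpha ,$$

$$\alpha'\ge\big(1-2Nm+4Nm-8N^3\ell^2\delta\big)\alpha-2N^2\ell^2\|x_\perp\|\ge\big(1+2Nm-72N^3\ell^2\delta\big)\alpha .$$

Finally, $72N^3\ell^2\delta=18432\,N^3\ell m/\Gamma\le Nm$. Hence $\alpha'\ge(1+Nm)\alpha$, and $\Phi x$ lies in the cone. Start from $x^0=e$ and use induction. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

It suffices to analyze one epoch. Let $x=x^0$ be its starting point, and write $a=a(x)$ and $h=h(x)$.

**Any fair schedule.** Let $p=\sum_r\|x^{r+1}-x^r\|$ be the length of the path, and let $\xi^t=g(x^{t+1})-g(x^t)$. Then

$$x^{r+1}-x^r=-S_r(g(x))-\sum_{t<r}S_r(\xi^t),\qquad|\xi^t|\le4L\|x^{t+1}-x^t\| .$$

Apply Lemma 2 to $g(x)$ and to each $\xi^t$. This gives

$$p\le Na+4NLp,\qquad\|x^N-x+N\bar g(x)\|\le4NLp .$$

Since $NL\le1/8$, we get $p\le2Na$. Therefore

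$$\|x^N\|^2\le\|x\|^2-2Nh+16N^2La\|x\|+4N^2a^2 .$$

Lemma 1 gives $a^2\le4Lh$ and $a\|x\|\le3h\sqrt\chi$. As $NL\sqrt\chi\le1/64$, the right side is at most $\|x\|^2-Nh\le(1-Nm/2)\|x\|^2$.

**Shuffled and redrawn schedules.** Given the set of rows, each pair appears in either order with probability $1/2$. Hence

$$2\,\mathbb EQ=N^2D^2-\mathbb E\sum_rB_r^2 .$$

We claim that

$$-\mathbb E\sum_r\langle x,B_r^2x\rangle\le3N\Gamma L\,a\|x\| . \tag{4}$$

For a shuffled schedule, Lemma 2 gives $\|B_r\|\le\sqrt NL$ and $\sum_r\|B_rx\|\le Na$. This proves (4).

For a redrawn schedule, each assignment is uniform, so $\mathbb EB_r^2=D^2+\mathbb EZ_r^2$. Let $E_i=D_i-D$, and let $\bar E_j$ be its mean over $G_{r,j}$. The covariance formula for sampling without replacement gives, for any matrix $X$,

$$\mathbb E[\bar E_jX\bar E_l]=\frac{N\mathbf1_{\{j=l\}}-1}{M-1}\operatorname{avg}E_iXE_i .$$

With $P=I-P_0$, it follows that

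$$\mathbb EZ_r^2=\frac1{M-1}\operatorname{avg}\Big[\Big(N\sum_{j=1}^NP_jE_iP_j-PE_iP\Big)E_i\Big].$$

The inner bracket has norm at most $(N+1)L$. Also, $\operatorname{avg}\|E_ix\|\le a$ and $(N+1)/(M-1)\le3/K$. Since $D^2\succeq0$, this proves (4).

Now expand $\|\Phi x\|^2=\|x\|^2+2\langle x,(\Phi-I)x\rangle+\|(\Phi-I)x\|^2$. Use Lemma 3 with $\ell=L$, the claim (4), and the bounds $\|Dx\|^2\le a^2\le Lh$ and $a\|x\|\le h\sqrt\chi$. We obtain

$$\mathbb E\|\Phi x\|^2\le\|x\|^2-Nh\big(2-5NL-3\Gamma L\sqrt\chi-4N^2L^2\sqrt\chi\big).$$

The hypotheses make each of $NL$, $\Gamma L\sqrt\chi$ and $N^2L^2\sqrt\chi$ at most $1/64$. So the bracket is at least $1$, and $\mathbb E\|\Phi x\|^2\le(1-Nm)\|x\|^2$. ∎

**Proof of Corollary 1.** For the upper bound, choose $\gamma$ so that $L=1/(64\Gamma\sqrt\chi)$. Then $m=1/(64\Gamma\chi^{3/2})$, and Theorem 3 applies.

For the lower bound, if $L\ge C/(\Gamma\sqrt\chi)$, Theorem 2 gives divergence. Otherwise $m<C/(\Gamma\chi^{3/2})\le1/2$, and identical clients with $D_i=mI$ give $x^r=(1-m)^rx^0$. ∎

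## Appendix F: Proof of Theorem 4

Use the class 3 instance of Lemma 4 with $\ell=(\Lambda m)^{1/3}$, so that $\delta\ell=m\sqrt{\Lambda/8}$. We will choose a multiple $n$ of $n_0$, then a constant $\theta$, and then $\Lambda$, all depending only on $M,\lambda,n_0$. Taking $C'$ large afterwards ensures $32m\le\ell\le L$ and makes $\ell$ as small as we need. The $O(\cdot)$ terms may depend on $M,\lambda,n,\theta,\Lambda$.

Let $\nu=1/(1-\lambda)$ and $z^r=x^r+\lambda\nu v^r$. Consider a window of $n$ rounds that starts at an epoch boundary, and number its rounds from $0$. By (1),

$$z^{r+1}=z^r-(1+\nu)B_rx^r,\qquad x^r=z^0-\nu\lambda^{r+1}v^0-\sum_{t<r}c_{r-t}B_tx^t ,$$

where $c_k=1+\nu-\nu\lambda^k>0$. Suppose that

$$z^0=e+z_\perp,\qquad z_\perp\perp e,\qquad\|z_\perp\|\le\theta\delta,\qquad\|v^0\|\le3\nu\delta . \tag{5}$$

We have $\|B_r\|\le\sqrt{N+1}\,\ell$ and $\|B_re\|\le2m+\delta\le2\delta$. Induction gives $x^r=e+O(\delta)$, so $B_rx^r=B_re+O(\ell\delta)$. For small $\ell$, this yields $\|B_rx^r\|\le3\delta$ and hence $\|v^n\|\le3\nu\delta$.

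Since $\sum_{r<n}B_r=nD$, substitution gives

$$z^n=\big(I-n(1+\nu)D\big)z^0+V_1+V_2+O(\ell^2\delta),$$

$$V_1=(1+\nu)\nu\sum_r\lambda^{r+1}B_rv^0,\qquad V_2=(1+\nu)\sum_{r>t}c_{r-t}B_rB_te .$$

Here $\|V_1\|\le C_1\ell\delta$, where $C_1$ depends only on $N$ and $\lambda$. Also $\|V_2\|\le C_2\ell\delta$, where $C_2$ depends only on $N$, $\lambda$ and $n$.

Over the window, $\sum_ru_r=0$ and $w_r=-u_r$. The matrix $(\lambda^{|r-t|})_{r,t}$ is positive semidefinite, so

$$\sum_{r>t}c_{r-t}\langle w_r,u_t\rangle=\frac12\sum_r\|u_r\|^2+\frac\nu2\sum_{r,t}\lambda^{|r-t|}\langle u_r,u_t\rangle\ge\frac n{4K}.$$

As $1+\nu\ge2$, we get $\langle e,V_2\rangle\ge n\delta\ell/(16K)$.

Choose $n\ge16K(C_1+2)$, then $\theta=C_1+C_2+1$, and then $\Lambda$ so that $\delta\ell\ge4n(1+\nu)m$. For small $\ell$,

$$\langle e,z^n\rangle\ge1-\tfrac12\delta\ell+2\delta\ell-O(\ell^2\delta)\ge1+\delta\ell .$$

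The part of $z^n$ orthogonal to $e$ has norm at most

$$(1-\ell)\theta\delta+(C_1+C_2)\ell\delta+O(\ell^2\delta)\le\theta\delta .$$

After dividing the state by $\langle e,z^n\rangle$, condition (5) holds again. It holds initially for $x^0=e$ and $v^0=0$. Thus $\langle e,z\rangle$ grows by a factor of at least $1+\delta\ell$ per window. At the end of each window, $\|x\|\ge(1-3\nu^2\delta)\langle e,z\rangle$, so the iterates diverge geometrically. ∎
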